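\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\ty}{\tilde{y}}
\newcommand{\tX}{\tilde{X}}
\newcommand{\tY}{\tilde{Y}}
\newcommand{\tP}{\tilde{P}}
\newcommand{\tQ}{\tilde{Q}}
\newcommand{\tPi}{\tilde{\Pi}}
\newcommand{\tPhi}{\tilde{\Phi}}

\begin{document}

\title{\textbf{Matching without Duality:}\\
A Direct Proof of the Galichon--Salani\'e Welfare Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Galichon and Salani\'e showed that when utility is transferable and
unobserved heterogeneity is separable and Gumbel, the optimal matching
maximizes observable surplus minus a multiple of the mutual information
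between the partners' types. Their proof passes to the Kantorovich dual,
reduces it by generalized convexity, and dualizes again. We give a proof that
uses none of these three steps. For any table of matches between observable
types, a pointwise inequality bounds the surplus of all matchings with that
table, and an explicit matching attains the bound. The only ingredient is the
formula for the maximum of independent Gumbel variables, which we prove. The
dual formula and the identification theorem then follow from a first-order
condition.

\medskip
{\footnotesize\noindent\textbf{Keywords}: matching, logit, mutual information, optimal transport.

\noindent\textbf{JEL codes}: C78, D61, C35.}
\end{abstract}

\section*{Introduction}

\begin{quote}
Happiness in marriage is entirely a matter of chance.

Jane Austen, \emph{Pride and Prejudice} (1813).
\end{quote}

In the theory of Becker (1973), a marriage market with transferable utility
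sorts people so as to maximize total surplus. Part of that surplus comes from
traits which the data do not record. Choo and Siow (2006) modelled this part
as a sum of two Gumbel shocks, one for each spouse, each depending on the
other spouse only through his or her observable type. The central result of
Galichon and Salani\'e (2009, Theorem~2), hereafter GS, is that these shocks
can be integrated out exactly. The assignment problem between individuals
becomes a finite problem between observable types, in which mutual
information appears as a penalty.

GS reach this result in four steps. They apply the Kantorovich duality theorem
on the spaces of full types. They use generalized Legendre transforms to
replace the dual variables with two arrays $U$ and $V$ indexed by observable
types. They evaluate the resulting objective with the logit formula. Finally,
they exchange an infimum and a supremum in a Lagrangian and eliminate $U$ and
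$V$. Galichon and Salani\'e (2022) streamline the argument and extend it to
general distributions of the shocks; Galichon and Henry (2026) and Chiappori,
Nguyen and Salani\'e (2026) review the resulting theory. That proof also
starts from the dual of the individual assignment problem. It splits the
stable payoffs into $U$ and $V$, as in Chiappori, Salani\'e and Weiss (2017),
and it returns to matchings by Legendre--Fenchel duality. Decker, Lieb, McCann
and Stephens (2013) give a variational proof of existence and uniqueness, but
they start from the equilibrium equations of Choo and Siow rather than from
the assignment problem.

Of the four steps, we keep only the logit formula. In the earlier proofs,
duality supplies utilities at which the choices of men and women agree. But
for \emph{any} table of matches $\pi$, optimal or not, scores with this
property can simply be written down: they are the logarithms of the
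conditional probabilities of $\pi$, multiplied by the scales of the shocks.
The scores of the two partners need not add up to their surplus. This does no
harm, because their average is the same in all matchings with table $\pi$. We
can therefore compute the value of every table before asking which one is
best. The proof needs no existence theorem for optimal matchings or for stable
payoffs, no minimax theorem, and no topology on unobserved types.

The ingredients are not new. Lemma~\ref{lem:gumbel} is the classical logit
computation (McFadden, 1974), and using log shares as utilities is the
inversion of Hotz and Miller (1993) and Berry (1994). Hazan, Orabona, Sarwate,
Maji and Jaakkola (2016) express entropy as the mean of the winning Gumbel
shock. Closest to our argument, Galichon and Salani\'e (2022) show by duality
that the generalized entropy of a one-sided choice problem is the value of a
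transport problem between shocks and options; see also Chiong, Galichon and
Shum (2016). Our way of joining the two sides is a finite case of the gluing
construction (Villani, 2009, Chapter~1). It rests on the familiar fact that
partners can be reshuffled within a cell of a separable model, which Galichon,
Jacquet and Salakhutdinov (2025) exploit for computation in finite
populations. The treatment of the finite problem in Lemma~\ref{lem:foc} and
Theorem~\ref{thm:ident} is standard in matrix scaling (Sinkhorn, 1967;
Csisz\'ar, 1975). What this note contributes is the direct proof of the
two-sided theorem obtained by fixing the table first.

Section~\ref{sec:model} describes the model. Section~\ref{sec:solve} states
the welfare formula and its dual, and Section~\ref{sec:ident} the
identification theorem. Section~\ref{sec:concl} comments on the scope of the
argument. Appendix~\ref{app:gumbel} contains the one fact we need on Gumbel
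variables, and Appendix~\ref{app:proofs} the proofs. The whole proof of the
main theorem consists of Appendices~\ref{app:gumbel} and~\ref{app:main}.

\medskip
\noindent\textbf{Notation.} Tildes mark objects defined on full types.
The set of joint distributions with margins $P$ and $Q$ is $\M(P,Q)$. For
$\pi\in\M(P,Q)$ we write $\pi(y|x)=\pi(x,y)/p(x)$ and
$\pi(x|y)=\pi(x,y)/q(y)$. With $0\log0=0$, entropy and mutual information are
\[
S(P)=-\sum_x p(x)\log p(x),\qquad
I(\pi)=\sum_{x,y}\pi(x,y)\log\frac{\pi(x,y)}{p(x)q(y)}.
\]

\section{The Assignment Problem}\label{sec:model}

\subsection{Populations and matchings}

Men have full types $\tx=(x,\varepsilon)$ with probability distribution $\tP$,
and women have full types $\ty=(y,\eta)$ with probability distribution $\tQ$.
Participants see full types and the analyst sees $x$ and $y$; this is
Assumption (O) of GS. The components $\varepsilon$ and $\eta$ may lie in
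arbitrary measurable spaces.

\medskip
\noindent\textbf{Assumption (DD): Discrete types.} The observable types $x$
and $y$ take finitely many values. Their distributions $P$ and $Q$ have mass
functions $p$ and $q$, which are positive once types of mass zero are
discarded.

\medskip
A \emph{matching} is a distribution $\tPi\in\M(\tP,\tQ)$ of couples
$(\tX,\tY)$. Its \emph{table} is the distribution $\pi\in\M(P,Q)$ of the
observable pair $(X,Y)$.

\subsection{Specifying the surplus}

The remaining assumptions are also those of GS, with separability written in
its additive form.

\medskip
\noindent\textbf{Assumption (S): Separability.} A couple produces the surplus
\[
\tPhi(\tx,\ty)=\Phi(x,y)+\chi(\tx,y)+\xi(\ty,x),
\]
where $\Phi$ is an arbitrary real array.

\medskip
\noindent\textbf{Assumption (GUI): Gumbel shocks.} Under $\tP$ and given
$X=x$, the variables $\chi(\tX,y)$, indexed by $y$, are independent centered
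Gumbel variables of scale $\sigma_1$. Under $\tQ$ and given $Y=y$, the
variables $\xi(\tY,x)$, indexed by $x$, are independent centered Gumbel
variables of scale $\sigma_2$.

\medskip
We put $\sigma=\sigma_1+\sigma_2$. A scale may be zero, in which case the
corresponding shocks vanish. Each individual has finitely many shocks, all
integrable, so $\tPhi$ is integrable under every matching. \emph{Social
welfare} is
\[
\W=\sup_{\tPi\in\M(\tP,\tQ)}E_{\tPi}\,\tPhi(\tX,\tY),
\]
and a matching is \emph{optimal} if it attains this supremum.

\section{Solving for the Optimum}\label{sec:solve}

\subsection{The value of a table}

Suppose that a planner has been told to produce a given table $\pi$. She asks
each man $\tx$ to name the type $y$ that maximizes
$\chi(\tx,y)+\sigma_1\log\pi(y|x)$, and each woman $\ty$ to name the type $x$
that maximizes $\xi(\ty,x)+\sigma_2\log\pi(x|y)$. By the logit formula, the
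men of type $x$ who name $y$ have mass $\pi(x,y)$, and so do the women of type
$y$ who name $x$. She can thus grant every request. No other way of producing
$\pi$ yields more surplus, since everyone's score is maximal and the table
fixes the averages of $\Phi$ and of the logarithmic terms. The maximal scores
have mean zero, and this gives the value of the table.

\begin{theorem}[Social welfare]\label{thm:main}
Assume (O), (S), (GUI) and (DD). For every $\pi\in\M(P,Q)$, the expected
surplus has a maximum over the matchings with table $\pi$, equal to
\begin{equation}\label{eq:w}
w(\pi)=\sum_{x,y}\pi(x,y)\Phi(x,y)-\sigma I(\pi)+\sigma_1S(Q)+\sigma_2S(P).
\end{equation}
Consequently
\begin{equation}\label{eq:main}
\W=\max_{\pi\in\M(P,Q)}w(\pi),
\end{equation}
optimal matchings exist, and their tables are exactly the maximizers of $w$.
\end{theorem}

Equation~\eqref{eq:main} is Theorem~2 of GS.

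\subsection{The dual formula}

GS deduce \eqref{eq:main} from a minimization formula, their Theorem~1. Here
that formula comes second, with an explicit minimizer.

\begin{theorem}[Social welfare as a minimum]\label{thm:dual}
Under the assumptions of Theorem~\ref{thm:main}, with $\sigma_1,\sigma_2>0$,
social welfare $\W$ is the minimum of
\[
D(U,V)=\sigma_1\sum_xp(x)\log\sum_ye^{U(x,y)/\sigma_1}
+\sigma_2\sum_yq(y)\log\sum_xe^{V(x,y)/\sigma_2}
\]
over the real arrays $U,V$ such that $U+V\geq\Phi$.
\end{theorem}

\section{Identification}\label{sec:ident}

By Theorem~\ref{thm:main}, what the analyst observes at an optimum is a
maximizer of $w$. The next result, Theorem~4 of GS, describes it.

\begin{theorem}[The optimal table]\label{thm:ident}
Under the assumptions of Theorem~\ref{thm:main}, with $\sigma>0$, exactly one
quadruple $(\pi,u,v,c)$ satisfies $\pi\in\M(P,Q)$, $E_Pu(X)=E_Qv(Y)=0$ and
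\begin{equation}\label{eq:schr}
\pi(x,y)=p(x)q(y)\exp\left(\frac{\Phi(x,y)-u(x)-v(y)-c}{\sigma}\right)
\quad\text{for all }x,y.
\end{equation}
The table $\pi$ is the unique maximizer of $w$, and
$c=\W-\sigma_1S(Q)-\sigma_2S(P)$.
\end{theorem}

Thus $\Phi/\sigma$ and $\log\pi$ differ by a function of $x$ plus a function
of $y$, and the data reveal the cross-differences of $\Phi$ up to scale.

GS state that $c=\W$. This is correct provided that welfare is measured net of
the two entropy terms in \eqref{eq:w}, which do not depend on the matching.
For instance, $\Phi=0$ gives $c=0$ but $\W=\sigma_1S(Q)+\sigma_2S(P)$.

\section{Extensions and concluding remarks}\label{sec:concl}

\textbf{Type-dependent scales.} The proof of Theorem~\ref{thm:main} applies
Lemma~\ref{lem:gumbel} to one observable type at a time. It therefore holds
unchanged for scales $\sigma_1(x)$ and $\sigma_2(y)$, if $w$ is defined by
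\eqref{eq:w2} below with $\sigma_1(X)$ and $\sigma_2(Y)$ inside the
expectation.

\medskip
\noindent\textbf{Other distributions.} The Gumbel assumption serves to write
down scores that generate prescribed choice probabilities, and to evaluate the
mean of their maximum. For general shocks there is no closed form for such
scores. We do not reprove the more general theory of Galichon and Salani\'e
(2022), which obtains them by convex analysis.

\appendix

\section{A Fact on Gumbel Variables}\label{app:gumbel}

The centered Gumbel distribution of scale $s>0$ has distribution function
$G(t)=\exp(-e^{-t/s-\gamma})$, where Euler's constant $\gamma$ makes the mean
zero.

\begin{lemma}\label{lem:gumbel}
Let $g_1,\dots,g_n$ be independent with distribution function $G$, and let
$\mu_1,\dots,\mu_n$ be positive with sum one. Then $\max_i\{g_i+s\log\mu_i\}$
has mean zero. The maximizing index is almost surely unique, and it equals $i$
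with probability $\mu_i$.
\end{lemma}

\begin{proof}
The $i$th term has distribution function $G(t-s\log\mu_i)=G(t)^{\mu_i}$, so
the maximum has distribution function $\prod_iG^{\mu_i}=G$. The terms are
independent and have densities, so ties have probability zero and the $i$th
term is the largest with probability
$\int G^{1-\mu_i}\,d(G^{\mu_i})=\mu_i\int dG=\mu_i$.
\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix $\pi\in\M(P,Q)$. All sums and maxima over types in this proof are
restricted to cells with $\pi(x,y)>0$. Since $E_\pi\log\pi(Y|X)=I(\pi)-S(Q)$
and $E_\pi\log\pi(X|Y)=I(\pi)-S(P)$, we have
\begin{equation}\label{eq:w2}
w(\pi)=E_\pi\bigl[\Phi(X,Y)-\sigma_1\log\pi(Y|X)-\sigma_2\log\pi(X|Y)\bigr].
\end{equation}
Suppose first that $\sigma_1,\sigma_2>0$, and define
\[
\alpha(\tx)=\max_y\{\chi(\tx,y)+\sigma_1\log\pi(y|x)\},\qquad
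\beta(\ty)=\max_x\{\xi(\ty,x)+\sigma_2\log\pi(x|y)\}.
\]
Lemma~\ref{lem:gumbel}, applied conditionally on each observable type, gives
$E_{\tP}\,\alpha=E_{\tQ}\,\beta=0$.

\medskip
\noindent\textbf{The bound.} Under any matching with table $\pi$, almost
surely
\begin{equation}\label{eq:key}
\chi(\tX,Y)\leq\alpha(\tX)-\sigma_1\log\pi(Y|X),\qquad
\xi(\tY,X)\leq\beta(\tY)-\sigma_2\log\pi(X|Y).
\end{equation}
Sum these inequalities, add $\Phi(X,Y)$ and take expectations. By
\eqref{eq:w2}, the expected surplus is at most $w(\pi)$.

\medskip
\noindent\textbf{A matching that attains it.} Let $A_{xy}$ be the set of men
of observable type $x$ for whom $y$ is the unique maximizer in $\alpha$. Let
$B_{xy}$ be the set of women of observable type $y$ for whom $x$ is the unique
maximizer in $\beta$. By Lemma~\ref{lem:gumbel}, these sets partition the two
populations up to null sets, and
\[
\tP(A_{xy})=p(x)\pi(y|x)=\pi(x,y)=q(y)\pi(x|y)=\tQ(B_{xy}).
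\]
Match $A_{xy}$ with $B_{xy}$ at random:
\begin{equation}\label{eq:glue}
\tPi=\sum_{x,y}\pi(x,y)\;\tP(\,\cdot\,|A_{xy})\otimes\tQ(\,\cdot\,|B_{xy}).
\end{equation}
By the law of total probability, $\tPi$ has margins $\tP$ and $\tQ$. Its table
is $\pi$, and under it both inequalities in \eqref{eq:key} are almost surely
equalities. Its expected surplus is therefore $w(\pi)$.

If $\sigma_1=0$, then $\alpha=0$ and the first inequality in \eqref{eq:key} is
always an equality. The same argument then works with $\{X=x\}$ in place of
$A_{xy}$ in \eqref{eq:glue}, because $\sum_y\pi(x,y)=p(x)$. Likewise, use
$\{Y=y\}$ in place of $B_{xy}$ if $\sigma_2=0$.

The remaining claims follow because every matching has a table, and $w$ is
continuous on the nonempty compact set $\M(P,Q)$. \qed

\subsection{Proof of Theorem~\ref{thm:dual}}

This proof and the next use the first-order condition of the finite problem.
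Call an array \emph{additive} if it has the form $a(x)+b(y)$.

\begin{lemma}\label{lem:foc}
If $\sigma>0$ and $\pi$ maximizes $w$, then $\pi$ is positive and
$\Phi-\sigma\log\pi$ is additive.
\end{lemma}

\begin{proof}
On $\M(P,Q)$, the function $w$ equals $\sum_{x,y}(\pi\Phi-\sigma\pi\log\pi)$
plus a constant. Replace $\pi$ with $(1-t)\pi+t\,P\otimes Q$ and let
$t\downarrow0$. The term of a nonempty cell changes by $O(t)$, and that of an
empty cell by $\sigma p(x)q(y)\,t\log(1/t)+O(t)$. If some cell were empty, $w$
would increase for small $t$. Hence $\pi>0$.

Now add $t$ to the cells $(x,y)$ and $(x',y')$, and subtract $t$ from $(x,y')$
and $(x',y)$. For small $|t|$ the table stays in $\M(P,Q)$, so the derivative
of $w$ at $t=0$ vanishes. With $h=\Phi-\sigma\log\pi$, this says that
\[
h(x,y)=h(x,y')+h(x',y)-h(x',y').
\]
Holding $(x',y')$ fixed shows that $h$ is additive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dual}]
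If $U+V\geq\Phi$, then for all $\tx$ and $\ty$
\[
\tPhi(\tx,\ty)\leq\max_{y'}\{U(x,y')+\chi(\tx,y')\}
+\max_{x'}\{V(x',y)+\xi(\ty,x')\}.
\]
Apply Lemma~\ref{lem:gumbel} with weights proportional to
$e^{U(x,y')/\sigma_1}$. It shows that, given $X=x$, the first maximum has mean
$\sigma_1\log\sum_{y'}e^{U(x,y')/\sigma_1}$. The second maximum is treated in
the same way. Taking expectations under any matching gives $\W\leq D(U,V)$.

Now let $\pi$ maximize $w$. By Lemma~\ref{lem:foc}, there are functions $a$
and $b$ with
\[
\Phi(x,y)-\sigma_1\log\pi(y|x)-\sigma_2\log\pi(x|y)=a(x)+b(y).
\]
Put $U(x,y)=a(x)+\sigma_1\log\pi(y|x)$ and $V(x,y)=b(y)+\sigma_2\log\pi(x|y)$.
Then $U+V=\Phi$. Conditional probabilities sum to one, so
$D(U,V)=E_P\,a+E_Q\,b$. This equals $w(\pi)$ by \eqref{eq:w2}, and hence $\W$
by Theorem~\ref{thm:main}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ident}}

Let $\pi$ maximize $w$. By Lemma~\ref{lem:foc}, the array
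$\Phi-\sigma\log(\pi/pq)$ is additive. Centering its two parts writes it as
$u(x)+v(y)+c$ with $E_Pu=E_Qv=0$. This gives a quadruple with the required
properties.

Conversely, let $(\pi,u,v,c)$ be any such quadruple. Substituting
$\Phi=\sigma\log(\pi/pq)+u+v+c$ in \eqref{eq:w} gives, for every
$\pi'\in\M(P,Q)$,
\[
w(\pi')=c+\sigma_1S(Q)+\sigma_2S(P)
-\sigma\sum_{x,y}\pi'(x,y)\log\frac{\pi'(x,y)}{\pi(x,y)}.
\]
For $t\geq0$ we have $t\log t\geq t-1$, with equality only at $t=1$. Applied
to $t=\pi'/\pi$, this shows that the last sum is nonnegative and vanishes only
at $\pi'=\pi$. So $\pi$ is the unique maximizer of $w$, and
$\W=c+\sigma_1S(Q)+\sigma_2S(P)$. With $\pi$ and $c$ determined,
\eqref{eq:schr} determines $u(x)+v(y)$. Averaging over $y$ under $Q$ gives
$u$, and averaging over $x$ under $P$ gives $v$. \qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}\small

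\item Becker, G. (1973). A theory of marriage: Part I. \emph{Journal of
Political Economy}, 81, 813--846.

\item Berry, S. (1994). Estimating discrete-choice models of product
differentiation. \emph{RAND Journal of Economics}, 25, 242--262.

\item Chiappori, P.-A., Nguyen, D. L., and Salani\'e, B. (2026). The
econometrics of matching with transferable utility: A progress report.
arXiv:2604.16127.

\item Chiappori, P.-A., Salani\'e, B., and Weiss, Y. (2017). Partner choice,
investment in children, and the marital college premium. \emph{American
Economic Review}, 107, 2109--2167.

\item Chiong, K., Galichon, A., and Shum, M. (2016). Duality in dynamic
discrete-choice models. \emph{Quantitative Economics}, 7, 83--115.

\item Choo, E., and Siow, A. (2006). Who marries whom and why. \emph{Journal
of Political Economy}, 114, 175--201.

\item Csisz\'ar, I. (1975). $I$-divergence geometry of probability
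distributions and minimization problems. \emph{Annals of Probability}, 3,
146--158.

\item Decker, C., Lieb, E., McCann, R., and Stephens, B. (2013). Unique
equilibria and substitution effects in a stochastic model of the marriage
market. \emph{Journal of Economic Theory}, 148, 778--792.

\item Galichon, A., and Henry, M. (2026). An econometrician's guide to optimal
transport. arXiv:2604.04227.

\item Galichon, A., Jacquet, A., and Salakhutdinov, G. (2025). Transferable
utility matching beyond logit: Computation and estimation with general
heterogeneity. Preprint.

\item Galichon, A., and Salani\'e, B. (2009). Matching with trade-offs:
Revealed preferences over competing characteristics. Version of October 14,
2009, posted on arXiv in February 2021.

\item Galichon, A., and Salani\'e, B. (2022). Cupid's invisible hand: Social
surplus and identification in matching models. \emph{Review of Economic
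Studies}, 89, 2600--2629.

\item Hazan, T., Orabona, F., Sarwate, A., Maji, S., and Jaakkola, T. (2016).
High dimensional inference with random maximum a-posteriori perturbations.
arXiv:1602.03571.

\item Hotz, V. J., and Miller, R. (1993). Conditional choice probabilities and
the estimation of dynamic models. \emph{Review of Economic Studies}, 60,
497--529.

\item McFadden, D. (1974). Conditional logit analysis of qualitative choice
behavior. In P. Zarembka (Ed.), \emph{Frontiers in Econometrics}, 105--142.
Academic Press.

\item Sinkhorn, R. (1967). Diagonal equivalence to matrices with prescribed
row and column sums. \emph{American Mathematical Monthly}, 74, 402--405.

\item Villani, C. (2009). \emph{Optimal Transport: Old and New}. Springer.
\end{list}

\end{document}
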